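# Statistical Estimation of Local Lyapunov Exponents over Growing Horizons: Sharp Thresholds for Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local Lyapunov exponents measure the growth of small errors over $L$ steps of a nonlinear system. Lu proved that their local quadratic estimators are jointly asymptotically normal when $L$ is fixed. This paper lets $L$ grow with the sample size $n$. Write $N=nh^{p+2}$, where $h$ is the bandwidth and $p$ is the order of the autoregression.

We first give a sufficient condition for normality along a given path. We then treat an open dense set of smooth models with invertible Jacobians on a cube. The path is random and independent of the sample, with conditional densities bounded above and below. For $p\ge2$ and $nh^{p+6}=O(1)$, the normal approximation, with the fixed-horizon bias and covariance formulae, holds for $L=o(\sqrt N)$. If some periodic path has a complex pair of multipliers separated in modulus from the others, this range is sharp when $nh^{p+6}\to0$. Otherwise, for sufficiently small bandwidths, the sharp range is $L=o(N)$. Undersmoothed plug-in confidence intervals are also justified.

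KEY WORDS: Lyapunov exponents; Growing horizon; Local polynomial fitting; Random matrix products; Predictability.

## 1 Introduction

The predictability of a nonlinear system depends on its state and on the forecast horizon. Local Lyapunov exponents (LLEs) describe both effects. It is therefore useful to know over how long a horizon a given sample supports inference about them.

The closest earlier result is Theorem 4 of Lu (n.d.); see also Lu and Smith (1997). It gives the joint limit law of the local quadratic LLE estimators at a fixed number of distinct points, by the delta method. Bailey, Ellner and Nychka (1997) give another approach to inference for LLEs. Growing numbers of estimated Jacobians appear in McCaffrey, Ellner, Gallant and Nychka (1992), Whang and Linton (1999), and Shintani and Linton (2003, 2004). Their target is the largest *global* exponent. We know of no earlier joint limit law for the estimation errors of the local spectrum at growing horizons.

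We prove that, for the models and paths of Subsection 1.2 and suitable bandwidths, the limiting horizon is either $\sqrt N$ or $N$. The eigenvalues along periodic paths decide which. In the second case all standard errors have order $(NL)^{-1/2}$. In the first case some exponents gain nothing from averaging along the path, and their standard errors keep the order $N^{-1/2}$.

Several ideas come from other fields. Weak-$L^1$ and fractional moment bounds for Green's functions are standard for random operators (Aizenman and Molchanov 1993). Rank-one approximation of long products underlies the avalanche principle of Goldstein and Schlag (2001). Complex eigenvalues are a known obstruction to dominated splittings (Bonatti, Díaz and Pujals 2003). Lemma 3 is a version of regularization by convolution (Glazer, Hendel and Sodin 2022). Gap estimates related to Lemma 5(c) are given by Gol'dsheid and Margulis (1989) and Bednarski, DeWitt and Quas (2025). We prove the versions needed here.

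Subsections 1.1 and 1.2 contain the definitions. Subsection 2.1 treats derivative estimation, and Subsection 2.2 gives a limit theorem for a given path. Subsection 2.3 studies Jacobian products along random paths. The main theorem and its sharpness follow in Subsection 2.4, and confidence intervals in Subsection 2.5. Section 3 gives examples, and Section 4 discusses the restrictions.

### 1.1 Local Lyapunov exponents

Consider the model
$$x_{i+1}=m(X_i)+\nu^{1/2}(X_i)\varepsilon_{i+1},\qquad X_i=(x_i,\dots,x_{i-p+1})^T,\quad 1\le i\le n. \tag{1.1}$$
A *path* is a sequence of states $\mathbf z_1,\dots,\mathbf z_L\in\mathbb R^p$. Let $a_k=\nabla m(\mathbf z_k)$. The Jacobian $J_k$ has first row $a_k^T$, ones on the subdiagonal, and zeros elsewhere. Put
$$\Phi(k,l)=J_l\cdots J_{k+1},\qquad \Phi(k,k)=I_p,\qquad \Phi=\Phi(0,L).$$

For a matrix $M$ with singular values $\delta_1\ge\dots\ge\delta_p$, write
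$$|M|_j=\|\wedge^jM\|=\delta_1\cdots\delta_j,\qquad \gamma_j(M)=\delta_{j+1}/\delta_j,$$
with $|M|_0=1$ and $\delta_{p+1}=0$. The matrix $\wedge^jM/|M|_j$ lies within $\gamma_j(M)$ of the rank-one matrix formed from its top singular vectors. These vectors are *decomposable*, that is, they are wedges of $j$ vectors.

The LLEs are $\lambda_i(L)=L^{-1}\log\delta_i(\Phi)$. We work with the equivalent vector $\Lambda$ given by
$$\Lambda_j=\log|\Phi|_j,\qquad \lambda_i(L)=(\Lambda_i-\Lambda_{i-1})/L,\qquad\Lambda_0=0.$$
If $\Phi$ has simple positive singular values, with left and right singular vectors $U_i$ and $V_i$, then
$$g_{jk}:=\frac{\partial\Lambda_j}{\partial a_k}=\sum_{i\le j}\delta_i(\Phi)^{-1}\{U_i^T\Phi(k,L)e_1\}\,\Phi(0,k-1)V_i. \tag{1.2}$$
Below, $c$ and $C$ are positive constants that do not depend on $n$, $L$ or the path.

### 1.2 Random paths and cycles

Let $I$ be a compact interval and $Q=I^p$. A *word* of length $\ell$ is a sequence of *letters* $z_{2-p},\dots,z_\ell\in I$. Its states are $\mathbf z_k=(z_k,\dots,z_{k-p+1})^T$, $1\le k\le\ell$. Its *inner* letters are all but the first $p-1$ and the last $p-1$. Words are joined by overlapping $p-1$ letters, so changing an inner letter affects no state outside the word.

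**(P)** The path is a random word of length $L$, independent of the sample. Its letters have a positive joint density which changes by at most a fixed factor when one letter is changed.

Under (P), any fixed number of letters has a conditional density, given the others, that is bounded above and below. Each stretch of the path also satisfies (P), conditionally on any letters outside it.

For a word $y$, let $\Psi(y)$ be its Jacobian product, multiplied by a positive scalar so as to lie in $\mathcal G=\{M:|\det M|=1\}$. Choose $d=p^2-1$ inner letters. Let $\Delta(y)$ be the determinant of the corresponding $d$ matrices $\Psi^{-1}\partial\Psi/\partial z_i$ in a basis of the traceless matrices. For $p=1$ put $\Delta=1$.

**(G)** The function $m$ is $C^\infty$ near $Q$, and $\partial_pm\ne0$ on $Q$. For some length $r$ and some choice of inner letters, $\Delta$ vanishes to infinite order at no word of length $r$.

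Under (G) the $J_k$ and their inverses are uniformly bounded. For analytic $m$, the last requirement says only that $\Delta\not\equiv0$.

**Proposition 1** *Condition (G) holds on an open dense subset of $\{m\in C^\infty(Q):\partial_pm\ne0\text{ on }Q\}$.*

PROOF. Openness follows from compactness of the set of words of length $r$.

For density, take a long word $y_0$ with distinct letters. Mark $p$ states, spaced $p+1$ apart and made of inner letters. By interpolation, choose a polynomial $m_0$ with gradient $e_p$ at every state of $y_0$, and with Hessian $I_p$ at the marked states and zero at the others. Moving a marked state $\mathbf z_k$ in direction $v$ gives
$$\Phi^{-1}d\Phi=\Phi(0,k)^{-1}e_1v^T\Phi(0,k-1).$$
Every Jacobian is the same cyclic permutation. Hence $\Phi(0,k)^{-1}e_1$ runs through a basis as $k$ runs through the marked indices, and these derivatives span all matrices. Thus $\Delta(y_0)\neq0$ for some choice of $d$ letters.

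Now let $m$ be a polynomial with $\partial_pm\neq0$ on $Q$. For $(1-t)m+tm_0$, the value $\Delta(y_0)$ is rational in $t$ and nonzero at $t=1$. So (G) holds for all small $t\ne0$. Polynomials are dense in $C^\infty(Q)$. □

A *cycle* is a periodic sequence of letters. Its *multipliers* $\zeta_1,\dots,\zeta_p$ are the eigenvalues of the Jacobian product over one period, in order of decreasing modulus. Call an index $j<p$ **elliptic** if, for some cycle, $\zeta_j$ and $\zeta_{j+1}$ are nonreal conjugates and no other multiplier has the same modulus. Define
$$d_j=\begin{cases}L,&j\text{ elliptic},\\ \sqrt L,&\text{otherwise},\end{cases}\qquad 
H_n=\begin{cases}\sqrt N,&\text{some index is elliptic},\\ N,&\text{otherwise}.\end{cases} \tag{1.3}$$

## 2 Estimation of local Lyapunov exponents

Let $\hat a_k$ be the slope at $\mathbf z_k$ of the local quadratic regression of $x_{i+1}$ on $X_i$, with kernel $K$ and bandwidth $h$. Substituting $\hat a_k$ for $a_k$ gives $\hat\Phi$, $\hat\Lambda$ and $\hat\lambda_i(L)$. These are Lu's estimators. Write $\eta_k=\hat a_k-a_k$.

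### 2.1 Derivative estimation

In this subsection and the next, the path is nonrandom and may depend on $n$. It lies in $Q$, which here may be any finite union of disjoint closed cubes. We assume the following.

**(A)** The sequences $X_i$ and $\varepsilon_i$ are adapted to a filtration $\mathcal F_i$. Given $\mathcal F_i$, the variable $\varepsilon_{i+1}$ has mean 0, variance 1, and a uniformly bounded absolute moment of order $2+2\delta$, for some $0<\delta\le1$.

**(B)** The sequence $X_i$ is strictly stationary with bounded density $f$. For $j\ge p$ the pair $(X_1,X_{j+1})$ has a density $f_j$, and $\sup_{u,v}\sum_{j\ge p}|f_j(u,v)-f(u)f(v)|<\infty$.

**(C)** The kernel $K$ is a bounded, spherically symmetric density supported in the unit ball.

**(D)** The function $m$ is $C^4$ near $Q$, and $\nu$ is bounded near $Q$. Both $f$ and $\nu$ are positive and Lipschitz on $Q$.

**(E)** $h\to0$, $N=nh^{p+2}\to\infty$, and $Nh^4=O(1)$.

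With $\mu_\ell=\int u_1^\ell K$, define
$$b=\frac{\mu_4}{6\mu_2}\nabla\sum_{i=1}^p\partial_i^2m,\qquad w=\frac{\nu\int u_1^2K^2}{\mu_2^2f},$$
$$B_j=h^2\sum_{k=1}^Lg_{jk}^Tb(\mathbf z_k),\qquad \Sigma_{ij}=\sum_{k=1}^Lw(\mathbf z_k)\,g_{ik}^Tg_{jk}. \tag{2.1}$$
These are Lu's bias and covariance, written for $\Lambda$. The only change is that the mixed moment $\int u_1^2u_2^2K$, which appears there as $\mu_2^2$, is given its value $\mu_4/3$ for spherical kernels.

Let $\partial$ be the set of $k$ for which $\mathbf z_k$ is within $h$ of the boundary of $Q$.

**Lemma 1** *Assume (A)–(E) and $L=O(N)$. There are an event $\mathcal A$ with probability tending to one and decompositions $\eta_k=\xi_k+\bar b_k+r_k$ with the following properties, uniformly in the path and in $k$.*

*(a) We have $\sqrt N\xi_k=(nh^p)^{-1/2}\sum_iW_k(X_i)\varepsilon_{i+1}$, where $W_k$ is nonrandom, bounded, and supported within $h$ of $\mathbf z_k$. For $k\notin\partial$, $N\operatorname{Cov}\xi_k=w(\mathbf z_k)I_p+O(h)$.*

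*(b) The vector $\bar b_k$ is nonrandom and $O(h^2)$. For $k\notin\partial$ it equals $h^2b(\mathbf z_k)+O(h^3)$.*

*(c) Both $\mathrm E|r_k|1_{\mathcal A}$ and $\mathrm E|r_k|^21_{\mathcal A}$ are $O(h/N)$. Consequently $\mathrm E|\eta_k|^21_{\mathcal A}\le C/N$.*

PROOF. Use the Cauchy–Schwarz inequality at lags below $p$ and (B) at the other lags. This gives
$$\operatorname{Var}\sum_i\psi(X_i)\le Cn\Big\{\int\psi^2+\Big(\int|\psi|\Big)^2\Big\}. \tag{2.2}$$
Let $q(u)$ be the vector of monomials of degree at most two. Let $q_i$ and $K_i$ be the values of $q$ and $K$ at $(X_i-\mathbf z_k)/h$. Let $\tilde m$ be $m$ minus its quadratic Taylor polynomial at $\mathbf z_k$. Then $\eta_k$ consists of the linear coefficients of $S_n^{-1}(T_n+R_n)$, where
$$S_n=\frac{\sum_i q_iq_i^TK_i}{nh^p},\qquad T_n=\frac{\sum_i q_iK_i\nu^{1/2}(X_i)\varepsilon_{i+1}}{nh^{p+1}},\qquad R_n=\frac{\sum_i q_iK_i\tilde m(X_i)}{nh^{p+1}}.$$
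The matrix $S=\mathrm ES_n$ is uniformly positive definite, since an orthant of the kernel window lies in $Q$. By (A) and (2.2),
$$\mathrm E\|S_n-S\|^2\le Ch^2/N,\qquad \mathrm E|T_n|^2\le C/N,$$
$$|\mathrm ER_n|\le Ch^2,\qquad \mathrm E|R_n-\mathrm ER_n|^2\le Ch^6/N.$$

Take $\xi_k$ and $\bar b_k$ to be the linear coefficients of $S^{-1}T_n$ and $S^{-1}\mathrm ER_n$. For $k\notin\partial$ we have $S=f(\mathbf z_k)\int qq^TK+O(h)$. The linear block of $\int qq^TK$ is $\mu_2I_p$, and it decouples from the other blocks. Taylor expansion now gives (a) and (b).

Let $\mathcal A$ be the event that $\|S_n-S\|\le h^{1/2}$ for every $k$. Its complement has probability at most $CLh/N$. On $\mathcal A$,
$$|r_k|\le C\|S_n-S\|(|T_n|+h^2)+C|R_n-\mathrm ER_n|,$$
which gives (c). □

### 2.2 LLE estimators along a given path

We need an expansion whose constants do not depend on $L$. Assume that $\Phi$ has simple positive singular values. Fix $j$ and put $A=\wedge^j\Phi$. For $1\le k,l\le L$ define
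$$G_{lk}=\frac1{|\Phi|_j}\begin{cases}|\Phi(l-1,L)|_j\,|\Phi(k,l-1)|_{j+1}\,|\Phi(0,k)|_j,&k<l,\\ |\Phi(k,L)|_j\,|\Phi(l-1,k)|_{j-1}\,|\Phi(0,l-1)|_j,&k\ge l.\end{cases}$$
For positive weights $\omega_1,\dots,\omega_L$, put $\Omega_{lk}=G_{lk}\omega_k/\omega_l$. Let $A'_{k,e}$ be the derivative of $A$ when $a_k$ moves in direction $e$. Define
$$\beta_k=\sup_{|e|=1}\frac{\|A'_{k,e}-(g_{jk}^Te)A\|}{\|A\|},\qquad 
\kappa_j=\frac{\inf_\omega\sum_{k,l}\Omega_{lk}^2+(\sum_k\beta_k)^2}{1-\gamma_j(\Phi)}. \tag{2.3}$$
For $j=p$ the array $G$ is triangular and $\beta_k=0$, so $\kappa_p=\sum_k\|J_k^{-1}\|^2$.

**Lemma 2** *For arbitrary vectors $\eta_k$ and weights $\omega_k$, put $\rho^2=\sum_{k,l}|\eta_l|^2\Omega_{lk}^2$ and $\beta=\sum_k\beta_k|\eta_k|$. There is an $L\times L$ matrix $\Gamma$, whose $l$th row is a linear function of $\eta_l$, such that*
$$\Gamma_{kk}=g_{jk}^T\eta_k,\qquad|\Gamma_{lk}|\le2|\eta_l|G_{lk},\qquad|\operatorname{tr}\Gamma^2|\le4\rho^2.$$
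*If $\rho,\beta\le c_0$, then*
$$\hat\Lambda_j-\Lambda_j=\sum_kg_{jk}^T\eta_k-\tfrac12\operatorname{tr}\Gamma^2+O\Big(\rho^3+\frac{\rho^4+\beta^2}{1-\gamma_j(\Phi)}\Big). \tag{2.4}$$
*Both $c_0>0$ and the implied constant depend only on $p$.*

PROOF. Let $\mathsf U,\mathsf V$ be $p\times j$ matrices with orthonormal columns, and suppose that $\mathsf A=\mathsf U^T\Phi\mathsf V$ satisfies $\det\mathsf A\ge\|A\|/2$. Let $\mathsf B$ have columns $\mathsf U^T\Phi(k,L)e_1$, and let $\mathsf C$ have rows $\eta_l^T\Phi(0,l-1)\mathsf V$. Let $\mathsf T$ be strictly lower triangular, with $\mathsf T_{lk}=\eta_l^T\Phi(k,l-1)e_1$ for $k<l$.

Expanding the product of the matrices $J_k+e_1\eta_k^T$ gives
$$\mathsf U^T\hat\Phi\mathsf V=\mathsf A+\mathsf B(I-\mathsf T)^{-1}\mathsf C.$$
Since $\det(I-\mathsf T)=1$, Sylvester's determinant identity yields
$$\det(\mathsf U^T\hat\Phi\mathsf V)=\det\mathsf A\,\det(I+\Gamma),\qquad\Gamma=\mathsf C\mathsf A^{-1}\mathsf B-\mathsf T. \tag{2.5}$$

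For $k<l$, the Schur complement formula gives
$$-\Gamma_{lk}\det\mathsf A=\det\left[\begin{pmatrix}\mathsf U^T\Phi(l-1,L)\\ \eta_l^T\end{pmatrix}\Phi(k,l-1)\,\big(\Phi(0,k)\mathsf V,\ e_1\big)\right].$$
For $k\ge l$, the number $\Gamma_{lk}\det\mathsf A$ is the derivative at $t=0$ of
$$\det\big[\mathsf U^T\Phi(k,L)\{\Phi(l-1,k)+te_1\eta_l^T\}\Phi(0,l-1)\mathsf V\big].$$
The derivative of $\wedge^j(M+te_1\eta^T)$ is contraction with $\eta$, followed by $\wedge^{j-1}M$, followed by wedging with $e_1$. Its norm is therefore at most $|\eta||M|_{j-1}$.

In both cases $|\Gamma_{lk}|\le2|\eta_l|G_{lk}$. Thus $\Gamma$ is similar to a matrix of Frobenius norm at most $2\rho$, and
$$\log\det(I+\Gamma)=\operatorname{tr}\Gamma-\tfrac12\operatorname{tr}\Gamma^2+O(\rho^3). \tag{2.6}$$

Let $u,v$ be the top singular vectors of $A$. The matrix $\Gamma$ of the statement is the one for which the columns of $\mathsf U$ and $\mathsf V$ have wedges $u$ and $v$. Differentiating (2.5) identifies its diagonal.

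Extend $u$ and $v$ to bases $(u_s)$ and $(v_t)$ of unit decomposable vectors lying within $1/4$ of $u$ and $v$. These can be rotations of one fixed basis, so their condition numbers depend only on $p$. Each $u_s^TAv_t$ is at least $\|A\|/2$, so (2.5) and (2.6) apply to it. The associated trace is the logarithmic derivative of $u_s^TAv_t$, which equals $\sum_kg_{jk}^T\eta_k+O(\beta)$. It follows that
$$\wedge^j\hat\Phi=\det(I+\Gamma)(A+E),\qquad u^TEv=0,\qquad\|E\|\le C(\beta+\rho^2)\|A\|.$$

Write $\gamma=\gamma_j(\Phi)$. Let unit vectors $x,y$ make angles with $u,v$ whose sines are $s,t$. Then
$$x^T(A+E)y\le\|A\|\{1-\tfrac12(1-\gamma)(s^2+t^2)\}+2\|E\|(s+t).$$
Maximizing over $s$ and $t$ gives
$$1\le\frac{\|A+E\|}{\|A\|}\le1+\frac{C(\beta+\rho^2)^2}{1-\gamma}.$$
Together with (2.6), this proves (2.4). □

To account for overlapping kernel windows and the boundary, put
$$o_k=\#\{l\ne k:|\mathbf z_l-\mathbf z_k|\le2h\}+1\{k\in\partial\}.$$

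**Theorem 1** *Assume (A)–(E), $L=O(N)$ and $LNh^6\to0$. Let $\Phi$ have simple positive singular values. Let $\alpha=\alpha_n\in\mathbb R^p$ satisfy $\alpha^T\Sigma\alpha\to\sigma^2<\infty$, and put $g_k=\sum_j\alpha_jg_{jk}$. Suppose that*
$$\sum_ko_k|g_k|^2\to0,\qquad\sqrt Nh^2\sum_{k\in\partial}|g_k|\to0, \tag{2.7}$$
$$\max_j\kappa_j=o(N),\qquad\sum_j|\alpha_j|\kappa_j=o(\sqrt N). \tag{2.8}$$
*Then $\sqrt N\alpha^T(\hat\Lambda-\Lambda-B)\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

PROOF. We have $\sum|g_k|^2\le C$, and hence $\sum|g_k|\le C\sqrt L$. Put $\psi=h^{-p/2}\sum_kg_k^TW_k$. Then
$$\sqrt N\sum_kg_k^T\xi_k=n^{-1/2}\sum_i\psi(X_i)\varepsilon_{i+1}.$$
By Lemma 1(a) and (2.7), $\mathrm E\psi^2(X_1)\to\sigma^2$. Both $\int\psi^2$ and $h^p\sup\psi^2$ are at most $C\sum(1+o_k)|g_k|^2\le C$.

Applying (2.2) to $\psi^2$ shows that the conditional variance $n^{-1}\sum\psi^2(X_i)$ tends to $\sigma^2$ in probability. The Lyapunov sum of order $2+2\delta$ is $O((nh^p)^{-\delta})$. So the martingale central limit theorem applies (Hall and Heyde 1980, Corollary 3.1).

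Lemma 1(b,c) gives
$$\sqrt N\Big|\sum_kg_k^T(\bar b_k+r_k)-\alpha^TB\Big|\le C(LNh^6)^{1/2}+C\sqrt Nh^2\sum_{k\in\partial}|g_k|+O_p(h\sqrt{L/N}).$$
Thus, without using (2.8),
$$\sqrt N\Big(\sum_kg_k^T\eta_k-\alpha^TB\Big)\xrightarrow{d}\mathcal N(0,\sigma^2). \tag{2.9}$$

Choose weights that attain the infimum in (2.3) within a factor of two. By Lemma 1(c),
$$(\rho^2+\beta^2)/\{1-\gamma_j(\Phi)\}=O_p(\kappa_j/N).$$
By Lemma 2, the nonlinear part of $\hat\Lambda_j-\Lambda_j$ is then $O_p(\kappa_j/N)$. Condition (2.8) makes its contribution negligible. □

For fixed $L$, fixed $\alpha$ and fixed distinct interior points, (2.7) and (2.8) are automatic. Theorem 1 therefore contains Lu's Theorem 4 under (A)–(E).

### 2.3 Singular values of a random Jacobian product

Assume (G) and (P) throughout this subsection. The orders in probability are uniform in $L$ as $L\to\infty$.

The *depth* of a word $y$ of length $r$ is the smallest of $1$, $|\Delta(y)|$, and the distances of its letters from the endpoints of $I$. For some $s_0>0$,
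$$\operatorname{Leb}\{y:\operatorname{depth}(y)\le\tau\}\le C\tau^{s_0}. \tag{2.10}$$
Indeed, near each word, some directional derivative of $\Delta$ of finite order is bounded away from zero. If $|F^{(k)}|\ge1$ on an interval, then $\{|F|\le\tau\}$ has measure at most $C_k\tau^{1/k}$ (Carbery, Christ and Wright 1999). Fubini's theorem and compactness give (2.10).

At a word of depth at least $\tau$, the differential of $\Psi$ in the $d$ chosen letters has smallest singular value at least $c\tau$. The second derivatives are bounded. By the inverse function theorem, as a function of those letters,
$$\Psi\text{ is injective on a ball of radius }c\tau,\text{ whose image contains the }c'\tau^2\text{-ball about }\Psi(y)\text{ in }\mathcal G. \tag{2.11}$$

**Lemma 3** *There is $R\ge p$ with the following property. Fix any end letters of a word $y$ of length $R$, and let its inner letters have a bounded density. Let $\Xi$ be $\Psi(y)$ times an independent uniform variable on $[1,2]$. Then the law of $\Xi$ is at most $C$ times the law of a standard Gaussian $p\times p$ matrix, uniformly in the end letters.*

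PROOF. It suffices to use Lebesgue measure on the inner letters. Place $M$ words of length $r$ among them, with disjoint letters. Partition according to which of these words is deepest, and according to the dyadic interval $(\tau/2,\tau]$ containing its depth.

Fix all letters except the $d$ chosen ones of the deepest word. Cover the relevant values of these by $C\tau^{-d}$ balls of injectivity. On this set the Jacobian is at least $c\tau$, so the image measure has Haar density at most $C\tau^{-d-1}$. Multiplication by the other factors preserves Haar measure on $\mathcal G$.

The other $M-1$ words all have depth at most $\tau$. This event has measure at most $C_M\tau^{s_0(M-1)}$. If $s_0(M-1)>d+1$, the sum over dyadic $\tau$ converges. So $\Psi(y)$ has bounded Haar density, and $\Xi$ has bounded Lebesgue density on a bounded set. □

Call a stretch of length $R$ a *block*. Consider $M_+\Xi M_-$, with $M_\pm$ fixed. Absorb into $\Xi$ the adjacent orthogonal factors of the singular value decompositions of $M_\pm$. This preserves the conclusion of Lemma 3.

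Let $D_j$ be the leading $j\times j$ minor of the rotated $\Xi$, with $D_0=1$. Let $D_j'$ be the same minor with row $j$ replaced by row $j+1$. Reading off two entries of the exterior power gives
$$|M_+\Xi M_-|_j\ge|M_+|_j|M_-|_j\max\{|D_j|,\gamma_j(M_+)|D_j'|\},\qquad j<p. \tag{2.12}$$

For a Gaussian matrix, and hence for $\Xi$,
$$\mathrm P(|D_j|\le t)\le Ct,\qquad \mathrm E\,|D_j|^{-3/4}|D_j'|^{-1/4}|D_{j\pm1}|^{-1/2}\le C, \tag{2.13}$$
$$\lim_{s\to0}\limsup_{t\to0}\,t^{-1}\mathrm P(|D_j|\le t,\ |D_i|\le s)=0,\qquad i\ne j. \tag{2.14}$$

To verify (2.13), recall that the maximal minors of a Gaussian $(j-1)\times j$ matrix form a uniform unit vector times an independent variable $\chi$. Here $\chi$ is a product of independent chi variables with $2,\dots,j$ degrees of freedom, so $\mathrm E\chi^{-3/2}<\infty$. Using the first $j-1$ rows, and separately the first $j$ columns, we obtain
$$(D_{j-1},D_j,D_j')=\chi\,(v_1,Z,Z'),\qquad(D_j,D_j',D_{j+1})=\chi'\,(v_1',v_2',Z'').$$
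The vectors $v,v'$ are uniform unit vectors, and the $Z$'s are standard normal. In each representation the scalar factor, the unit vector and the normal variables are independent. This gives (2.13).

For (2.14), note that $Z$ is the component of row $j$ of the leading $j\times j$ submatrix normal to its preceding rows. It is independent of the matrix $\Xi_0$ obtained by setting that component to zero. By Fatou's lemma, the upper limit is at most $\mathrm E\chi^{-1}1\{|D_i(\Xi_0)|\le s\}$. Finally, $D_i(\Xi_0)\ne0$ almost surely. For $i<j$ this minor is unchanged. For $i>j$ the entry $(j,j+1)$ keeps the first $j$ rows independent, and the later rows are unchanged.

We next relate elliptic indices to changes of sign. Fix a string of $p-1$ letters, and call a word a *loop* if it begins and ends with this string. The matrices $\Psi$ of loops form a semigroup $\mathcal S\subset\mathcal G$, and each loop defines a cycle. By (2.11) the interior $\mathcal S^\circ$ is nonempty. It is stable under multiplication by $\mathcal S$.

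Take any element of $\mathcal S^\circ$. Perturb its real Schur form, preserving moduli, so that all eigenvalue arguments are rational multiples of $2\pi$. A power of the result lies in $\mathcal S^\circ$ and has positive eigenvalues. Put it in triangular form with decreasing diagonal. Perturbing the diagonal shows that $\mathcal S^\circ$ contains a matrix $H$ with distinct positive eigenvalues.

If the original element had $|\zeta_j|=|\zeta_{j+1}|$, we can instead separate all diagonal entries except those two. A perturbation of their $2\times2$ block then makes its eigenvalues nonreal. Thus
$$\text{if an element of }\mathcal S^\circ\text{ has }|\zeta_j|=|\zeta_{j+1}|,\text{ then }j\text{ is elliptic}. \tag{2.15}$$

Fix $H$ and $j<p$. Let $\mu>0$ be the top eigenvalue of $\wedge^jH$. As $q\to\infty$, $\mu^{-q}\wedge^jH^q\to v_0u_0^T$, where $u_0$ and $v_0$ are decomposable eigenvectors. For a loop $y$, put
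$$\varphi(y)=u_0^T\{\wedge^j\Psi(y)\}v_0.$$

**Lemma 4** *The index $j$ is elliptic if and only if $\varphi$ takes both signs on the loops of some one length.*

PROOF. Suppose that two loops of equal length have opposite signs, and join them by a segment $y_t$. For large $q$, the dominant eigenvalue of $\wedge^j\{\Psi(y_t)H^q\}$ has opposite signs at the two endpoints. If $|\zeta_j|>|\zeta_{j+1}|$ held along the segment, this eigenvalue would be real, continuous and nonzero throughout. So equality holds somewhere, and (2.15) applies.

Conversely, suppose that no length admits both signs. For $\ell\ge R$, Lemma 3 supplies a loop $y$ of length $\ell$ with $\varphi(y)\ne0$. For large $q$, the loop with matrix $\Psi(y)H^q\Psi(y)$ has positive $\varphi$. If $y'$ is any loop of length $2\ell$, the loop with matrix $\Psi(y')H^q$ has the same length as this one, and its value is $\mu^q\varphi(y')$. Hence $\varphi\ge0$ at all even lengths of at least $2R$.

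If $j$ were elliptic, take $2q$ periods of a cycle that shows this. Close them into a loop with two fixed blocks. Up to a positive factor, the value of $\varphi$ is
$$\operatorname{Re}(\varsigma e^{2iq\vartheta})+o(1),\qquad\vartheta=\arg\zeta_j\notin\pi\mathbb Z.$$
Because decomposable vectors span the exterior power, $\operatorname{Re}\varsigma$ is a nonzero polynomial in the matrices of the two blocks. By Lemma 3 we may take it to be nonzero. The sequence $\operatorname{Re}(\varsigma e^{2iq\vartheta})$ is then almost periodic, has mean zero, and is not identically zero. Its lower limit is negative, a contradiction. □

Cancellation between two successive stretches is measured by
$$\theta_j(k,l)=\frac{|\Phi(k,l)|_j\,|\Phi(0,k)|_j}{|\Phi(0,l)|_j},\qquad k\le l.$$
We have $1\le\theta_j(k,l)\le C^{l-k}$ and $\theta_0=\theta_p=1$. By Lemma 2, $|g_{jk}|\le C\theta_j(k,L)$.

**Lemma 5** *Let $\mathcal H$ be generated by the letters $z_i$, $i\le k$, and by any one further state.*

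*(a) $\mathrm P\{\theta_j(k,l)>t\mid\mathcal H\}\le C/t$. The same bound holds given $\mathbf z_{k+1},\dots,\mathbf z_L$.*

*(b) If $j$ is not elliptic, then $\mathrm E\{\theta_j(k,l)^s\mid\mathcal H\}\le C_s$ for every $s>0$.*

*(c) For every $s>0$, $\mathrm E\,\gamma_j(\Phi(k,l))^s\le C_se^{-c_s(l-k)}$.*

PROOF. We may assume $j<p$.

(a) One of the first two blocks after $k$ has none of its inner letters among those generating $\mathcal H$. Condition on all other letters. By (2.12), $\theta_j(k,l)\le C/|D_j|$, and (2.13) applies. For the second assertion use the block ending at $k$. If there is no room for these blocks, $\theta_j(k,l)$ is bounded.

(b) Suppose that $\Phi(0,l)$ is a scalar multiple of $M_+\Psi(y)M_-$, where $y$ is a subword of length $r$ and depth at least $\tau$. Close the whole word into a loop with two blocks having matrices $\Psi'$ and $\Psi''$. By Lemma 3 and (2.13), these can be chosen so that
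$$u_+^T=u_0^T\wedge^j(\Psi''M_+),\qquad v_-=\wedge^j(M_-\Psi')v_0$$
have norms at least $c|M_+|_j$ and $c|M_-|_j$.

Write $u_+^T(\wedge^jF)v_-=|u_+||v_-|\det(\mathsf U^TF\mathsf V)$, where $\mathsf U,\mathsf V$ have orthonormal columns. By Lemma 4, (2.11) and homogeneity, this function of $F$ does not change sign on a Euclidean ball of radius $c\tau^2$ about $\Psi(y)$. The smallest singular value of $\mathsf U^T\Psi(y)\mathsf V$ is therefore at least $c\tau^2$. Consequently
$$|\Phi(0,l)|_j\ge c\tau^{2j}|M_+|_j|M_-|_j.$$

Now choose $M$ disjoint words of length $r$ within a bounded distance after $k$, avoiding the letters that generate $\mathcal H$. Again, $\theta_j(k,l)$ is bounded if there is no room. If one of these words has depth at least $\tau$, then $\theta_j(k,l)\le C_M\tau^{-2j}$. By (2.10), the conditional probability that none does is at most $C_M\tau^{s_0M}$. Since $M$ is arbitrary, (b) follows.

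(c) Use $\gamma_j(M)=|M|_{j+1}|M|_{j-1}/|M|_j^2$. By (2.12) and (2.13), there is $C_1\ge1$ such that
$$\mathrm E\,\gamma_j(M_+\Xi M_-)^{1/4}\le C_1\gamma_j(M_+)^{1/4}\gamma_j(M_-)^{1/4}. \tag{2.16}$$
A large power of $H$ provides a word with $\gamma_j<(2C_1^2)^{-4}$. Divide the stretch into alternating blocks and *slots* of the length of that word, with a block on each side of every slot. Call a slot good if it satisfies the same inequality. Each slot is good with probability at least $c$, given all letters outside it.

Condition on everything except the inner letters of the blocks. This determines the good slots; let their number be $n_0$. Apply (2.16), from right to left, to the at most $2n_0$ blocks next to good slots. Since $\gamma_j\le1$ for the remaining pieces, the conditional expectation of $\gamma_j(\Phi(k,l))^{1/4}$ is at most $2^{-n_0}$. Finally, $\mathrm E2^{-n_0}\le Ce^{-c(l-k)}$. The other values of $s$ follow from $\gamma_j\le1$ and Jensen's inequality. □

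**Lemma 6** *For every $j$, we have $\sum_k\beta_k=O_p(1)$ and $\gamma_j(\Phi)=o_p(1)$. Moreover,*
$$\kappa_j=\begin{cases}O_p(L^2)&\text{always},\\O_p(L^{3/2})&\text{if }j\text{ is not elliptic},\\O_p(L)&\text{if no index is elliptic}.\end{cases}$$
*If $h\to0$, then*
$$\sum_{k<l}G_{lk}G_{kl}1\{|\mathbf z_k-\mathbf z_l|\le2h\}=o_p(L^2). \tag{2.17}$$

PROOF. The case $j=p$ is immediate, so let $j<p$.

Put $\theta=\theta_j(k,L)$ and $\epsilon=\gamma_j(\Phi(0,k-1))+\gamma_j(\Phi(k,L))$. Replace the exterior powers of these two products by their rank-one approximations. For one matrix $P$ of norm one, this gives
$$A/\|A\|=aP+O(\theta\epsilon),\qquad A'_{k,e}/\|A\|=a'P+O(\theta\epsilon),\qquad|a'|\le C\theta.$$
If $\theta\epsilon$ is small, then $|a|\ge1/2$, and so $A'_{k,e}=(a'/a)A+O(\theta^2\epsilon\|A\|)$. Applying the top singular vectors of $A$ gives $g_{jk}^Te=a'/a+O(\theta^2\epsilon)$. Hence $\beta_k\le C\theta^2\epsilon$. If $\theta\epsilon$ is not small, the same bound follows from $\beta_k\le C\theta$.

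Lemma 5 and the Cauchy–Schwarz inequality now give $\sum_k\mathrm E\beta_k^{1/8}\le C$. Thus $\sum\beta_k=O_p(1)$. The assertion about $\gamma_j(\Phi)$ is contained in Lemma 5(c).

Choose $\omega_k^2=|\Phi(0,k)|_{j+1}/|\Phi(0,k)|_{j-1}$. For $k\le l$,
$$\frac{\omega_l^2}{\omega_k^2}=(\delta_j\delta_{j+1})(\Phi(k,l))\,\frac{\theta_{j-1}(k,l)}{\theta_{j+1}(k,l)}.$$
Moving a time index by one changes these quantities by bounded factors. The definition of $G$ therefore gives
$$\Omega_{lk}+\Omega_{kl}\le C\theta_j(l,L)Y_{kl},$$
where
$$Y_{kl}=\theta_j(k,l)\,\gamma_j(\Phi(k,l))^{1/2}\{\theta_{j-1}(k,l)+\theta_{j+1}(k,l)\}^{1/2}.$$
For $l\ge k+R$, apply (2.12) to the block after $k$, bounding the maximum below by a weighted geometric mean. This yields
$$Y_{kl}\le C\gamma_j(\Phi(k+R,l))^{1/4}|D_j|^{-3/4}|D_j'|^{-1/4}\big(|D_{j-1}|^{-1/2}+|D_{j+1}|^{-1/2}\big).$$
By (2.13) and Lemma 5(c), $\mathrm EY_{kl}\le Ce^{-c(l-k)}$.

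The sum $Y_l=\sum_{k\le l}Y_{kl}$ depends only on the letters up to $l$. Lemma 5(a) gives $\mathrm P\{\theta_j(l,L)Y_l>t\}\le C\mathrm EY_l/t$. Therefore
$$\mathrm P\Big\{\sum_l\theta_j(l,L)^2Y_l^2>t^2\Big\}\le t^{-2}\sum_l\mathrm E\min\{\theta_j(l,L)^2Y_l^2,t^2\}\le\frac{C}{t}\sum_l\mathrm EY_l.$$
This proves $\kappa_j=O_p(L^2)$.

For (2.17), restrict the sum defining $Y_l$ to those $k<l$ with $|\mathbf z_k-\mathbf z_l|\le2h$. Its expectation is then at most $\sum_{i\ge1}\min(Ce^{-ci},C^ih)$, which tends to zero. The same inequality proves (2.17).

If $j$ is not elliptic, Hölder's inequality and Lemma 5 give $\mathrm E\Omega_{lk}^{4/3}\le Ce^{-c|l-k|}$. Here $\theta_{j\pm1}$ occur only to the power $2/3<1$. Hence
$$\sum\Omega_{lk}^2\le\Big(\sum\Omega_{lk}^{4/3}\Big)^{3/2}=O_p(L^{3/2}).$$
If no index is elliptic, the same argument gives $\mathrm E\Omega_{lk}^2\le Ce^{-c|l-k|}$. □

**Lemma 7** *Let $\mathsf D=\operatorname{diag}(d_1,\dots,d_p)$. Then $\mathsf D^{-1}\Sigma\mathsf D^{-1}$ and its inverse are $O_p(1)$.*

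PROOF. By Lemma 3, the singular values of $\Phi$ are almost surely simple for $L\ge R$. Lemma 5 and the truncation just used give $\sum_k|g_{jk}|^2=O_p(d_j^2)$. It remains to bound $\Sigma$ from below.

*Step 1: a deterministic bound.* For $k\ge p$ put
$$\Pi_j=\Phi(0,k)\Big(\sum_{i\le j}V_iV_i^T\Big)\Phi(0,k)^{-1}.$$
Moving $a_i$ in direction $\eta_i$, for $k-p<i\le k$, changes $\Phi(0,k)$ at rate $E\Phi(0,k)$, where
$$E=\sum_i\Phi(i,k)e_1\eta_i^T\Phi(i-1,k)^{-1}.$$
It changes $\Lambda_j$ at rate $\operatorname{tr}(E\Pi_j)$. The $p$ vectors $\Phi(i,k)e_1$ form a bounded triangular matrix with unit diagonal. So every $E$ is obtained with $|\eta_i|\le C\|E\|$. Hence, for every $\alpha$,
$$\sum_{k-p<i\le k}\Big|\sum_j\alpha_jg_{ji}\Big|\ge c\Big\|\sum_j\alpha_j\Pi_j\Big\|\ge c'|\alpha|. \tag{2.18}$$
The last inequality holds because the eigenvalues of $\sum\alpha_j\Pi_j$ are the sums $\alpha_i+\dots+\alpha_p$. Thus $\Sigma\ge cLI_p$.

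From now on let $j$ be elliptic. In Steps 2–4, the sites $k,l$ lie in the middle third of the path.

*Step 2: one large cancellation.* Take loops $y',y''$ of opposite signs from Lemma 4. Let $u_+,v_-$ be any unit decomposable vectors, and prescribe any end letters. By Lemma 3 there are connecting blocks such that
$$|u_+^T(\wedge^j\Psi'')v_0|\ge c,\qquad|u_0^T(\wedge^j\Psi')v_-|\ge c.$$
Consider the two words with matrices $\Psi''H^q\Psi(y)H^q\Psi'$, for $y=y',y''$. Fix $q$ large, independently of $u_+$, $v_-$ and the end letters, and let $\ell$ be their length. The function $F=u_+^T(\wedge^j\Psi)v_-$ is at least $c$ at one of these words and at most $-c$ at the other.

The function $F$ is uniformly Lipschitz in the inner letters. So it has opposite signs on two balls of a fixed radius. Each segment joining corresponding points of these balls contains a zero. By Fubini's theorem, $\operatorname{Leb}\{|F|\le t\}\ge ct$ for small $t$.

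Apply this to the stretch from $k$ to $k+\ell$. Take $u_+$ to be the top right singular vector of $\wedge^j\Phi(k+\ell,L)$, and $v_-$ the top left singular vector of $\wedge^j\Phi(0,k)$. Neither product depends on the inner letters of the stretch. With probability tending to one, both have $\gamma_j\le L^{-2}$, and then $\theta_j(k,L)\ge c/(|F|+L^{-2})$. Thus $\mathrm P\{\theta_j(k,L)\ge L\}\ge c/L$.

By (2.12) and (2.14), there is a constant $K_0$ such that, for large $L$, the event
$$\mathcal E_k=\{\theta_j(k,L)\ge L,\ \ \theta_i(k,L)\le K_0\text{ for all }i\ne j\}$$
also has probability at least $c/L$.

*Step 3: two cancellations.* For $k<l$, let $A_1,A_2,A_3$ be the $j$th exterior powers of $\Phi(0,k)$, $\Phi(k,l)$ and $\Phi(l,L)$, scaled to norm one. Put
$$a=\|A_2A_1\|,\qquad a'=\|A_3A_2\|,\qquad P=\|A_3A_2A_1\|,\qquad\gamma=\gamma_j(\Phi(k,l)).$$
Rank-one approximation of $A_2$ gives $aa'\le P+3\gamma$. On $\mathcal E_k$ we have $P\le a'/L$. So on that event at least one of the following holds:
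$$a\le2/L,\qquad a^2\le6\gamma,\qquad a'^2\le6\gamma.$$

Now $1/a=\theta_j(k,l)$, and $1/a'$ is the corresponding ratio for the path started at $k$. By Lemma 5, the first of these events has probability at most $C/L$, and the other two have probability at most $Ce^{-c(l-k)}$.

The first two events depend only on the letters up to $l$. Given these letters, $\mathcal E_l$ has probability at most $C/L$. The third depends only on the states after $k$. Given these states, $\mathcal E_k$ has probability at most $C/L$. Therefore
$$\mathrm P(\mathcal E_k\cap\mathcal E_l)\le CL^{-2}+CL^{-1}e^{-c(l-k)}.$$
The number of events $\mathcal E_k$ that occur has mean at least $c$ and second moment at most $C$. So at least one occurs with probability at least $c$.

*Step 4: a large gradient.* Write $\Phi_-=\Phi(0,k)$ and $\Phi_+=\Phi(k,L)$. By Lemma 5, with probability tending to one, $\gamma_j(\Phi_\pm)\theta_j(k,L)\le1/2$ throughout the middle third.

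Let $s$ be the component of $v=V_1\wedge\dots\wedge V_j$ along the top right singular vector of $\wedge^j\Phi_-$. From
$$\|A\|=|Av|\le|s|\|A\|+\gamma_j(\Phi_-)|\Phi_+|_j|\Phi_-|_j$$
we get $|s|\ge1/2$. Hence $|(\wedge^j\Phi_-)v|\ge|\Phi_-|_j/2$, which implies $|\Phi_-V_j|\ge\delta_j(\Phi_-)/2$. Similarly $|\Phi_+^TU_j|\ge\delta_j(\Phi_+)/2$. Thus
$$\|\Pi_j-\Pi_{j-1}\|=\frac{|\Phi_-V_j|\,|\Phi_+^TU_j|}{\delta_j(\Phi)}\ge\frac{\theta_j(k,L)}{4\theta_{j-1}(k,L)}.$$
On $\mathcal E_k$, (2.18) gives $\|\Pi_{j-1}\|\le C$, so $\|\Pi_j\|\ge cL$. Apply (2.18) once more. With probability at least $c$, there is a site $k'$ with
$$|g_{jk'}|\ge cL,\qquad|g_{ik'}|\le C\quad(i\ne j). \tag{2.19}$$

*Step 5: probability close to one.* Fix $M$, and take $M$ stretches with disjoint letters, each of length at least $L/(2M)$. Apply (2.19) to each stretch, conditionally on the earlier ones. With probability at least $1-(1-c)^M$, one stretch has such a site for its own gradients $g^\circ$.

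For a stretch from $s$ to $t$, write $\wedge^i\Phi=A_+A^\circ A_-$. The definition of its quantity $\beta_k^\circ$ gives
$$|g_{ik}-g_{ik}^\circ|\le\beta_k^\circ\frac{\|A_+\|\|A^\circ\|\|A_-\|}{|\Phi|_i}=\beta_k^\circ\,\theta_i(s,t)\theta_i(t,L).$$
By Lemmas 5 and 6, this is $O_p(1)$ uniformly in $k$. At the selected site, therefore,
$$\Big|\sum_i\alpha_ig_{ik}\Big|\ge c|\alpha_j|L/M-O_p(1)|\alpha|\qquad\text{for all }\alpha.$$
Combine this with Step 1. With probability at least $1-(1-c)^M-o(1)$, we have $\alpha_j^2L^2\le CM^2\alpha^T\Sigma\alpha$ for all $\alpha$. Since $M$ is arbitrary, the lemma follows. □

### 2.4 Asymptotic theory for growing horizons

We can now prove the main theorem. Recall the horizon $H_n$ from (1.3).

**Theorem 2** *Assume (A)–(E), (G) and (P). Suppose that $L\to\infty$, $L=o(H_n)$, and*
$$L(h^p+Nh^6)\to0. \tag{2.20}$$
*Then, conditionally on the path,*
$$\sqrt N\,\Sigma^{-1/2}(\hat\Lambda-\Lambda-B)\xrightarrow{d}\mathcal N(0,I_p), \tag{2.21}$$
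*in the sense that the bounded Lipschitz distance between the two laws tends to zero in probability.*

*The asymptotic standard error of $\hat\lambda_i(L)$ has exact order $N^{-1/2}$ in probability if $i$ or $i-1$ is elliptic. Otherwise it has exact order $(NL)^{-1/2}$.*

PROOF. By (P), $\mathrm P(k\in\partial)\le Ch$ and $\mathrm Eo_k\le C(h+Lh^p)\to0$. Each indicator in $o_k$ is measurable with respect to a field $\mathcal H$ of Lemma 5.

If $j$ is not elliptic, it follows that
$$\mathrm E\sum_ko_k|g_{jk}|^2=o(L),\qquad\mathrm E\sum_{k\in\partial}|g_{jk}|\le CLh.$$
If $j$ is elliptic, truncate $\theta_j(k,L)$ at $TL$. Except with probability $C/T$, this changes no term. The two truncated expectations are $o(TL^2)$ and $O(Lh\log(TL))$. Also $h\log L\to0$ by (2.20). In both cases,
$$\sum_ko_k|g_{jk}|^2=o_p(d_j^2),\qquad\sqrt Nh^2\sum_{k\in\partial}|g_{jk}|=o_p(d_j). \tag{2.22}$$

By Lemma 6, every $\kappa_j/d_j$ is $O_p(L)$ if some index is elliptic, and $O_p(\sqrt L)$ otherwise. Since $L=o(H_n)$,
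$$\kappa_j=o_p(d_j\sqrt N),\qquad\kappa_j=o_p(N). \tag{2.23}$$

Fix a unit vector $e$ and put $\alpha=\Sigma^{-1/2}e$. Lemma 7 gives $|\alpha_j|=O_p(1/d_j)$, uniformly in $e$. Thus there are sets of paths, of probability arbitrarily close to one, on which (2.7) and (2.8) hold uniformly. Theorem 1 and the Cramér–Wold device give normal convergence along every sequence of paths from these sets. This proves (2.21).

By Lemma 7, the standard error of $\hat\lambda_i(L)$ has order $(d_i+d_{i-1})/(L\sqrt N)$, with $d_0=0$. □

If $p\ge2$ and $L=o(\sqrt N)$, then (E) gives $Lh^2\to0$, so (2.20) is automatic. For example, with $p\ge 2$ and the usual bandwidth $h\asymp n^{-1/(p+6)}$, Theorem 2 covers all growing horizons $L=o(n^{2/(p+6)})$.

The next theorem shows that $o(H_n)$ cannot be replaced by any fixed multiple of $H_n$.

**Theorem 3** *Assume (A)–(E), (G) and (P). Suppose also that $Nh^4\to0$ and $H_n(h^p+Nh^6)\to0$; the second condition is automatic if some index is elliptic. For every sufficiently small fixed $\tau>0$, (2.21) fails at $L=\lfloor\tau H_n\rfloor$, along every subsequence.*

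*Consequently, for $L_n\to\infty$, (2.21) holds for all growing horizons $L\le L_n$ if and only if $L_n=o(H_n)$.*

PROOF. Take $j$ elliptic, or take $j=p$ if no index is elliptic. Suppose that (2.21) holds along a subsequence. The proof of (2.22) used only (2.20), so (2.22) remains valid.

By Lemmas 6 and 7, we can choose a sequence of paths along which the normal convergence holds, and along which (2.17) and (2.22) hold deterministically. We can also require
$$\kappa_j\le Cd_j^2,\qquad cd_j^2\le\Sigma_{jj}\le Cd_j^2,\qquad\sum_k\beta_k\le C,\qquad\gamma_j(\Phi)\le\tfrac12,$$
with constants independent of $\tau$. Put $s_n^2=\Sigma_{jj}/N$. This has order $\tau^2$ in the elliptic case and order $\tau$ otherwise. With the weights used in Theorem 1, define
$$Z_n'=\frac{\hat\Lambda_j-\Lambda_j-B_j}{s_n},\qquad Z_n=\frac{\sum_kg_{jk}^T\eta_k-B_j}{s_n},$$
$$\mathcal Q_n=\frac{\operatorname{tr}\Gamma^2}{s_n^2},\qquad\mathcal R_n=\frac{\rho^2}{s_n^2}.$$
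Both $Z_n'$ and $Z_n$ are asymptotically standard normal, the latter by (2.9).

Since $Nh^4\to0$, Lemma 1 gives $\mathrm E|\eta_k-\xi_k|^21_{\mathcal A}=o(1/N)$. Replacing $\eta$ by $\xi$ therefore changes the quadratic forms $\mathcal Q_n$ and $\mathcal R_n$ by $o_p(1)$. We make this replacement.

Rosenthal's inequality (Hall and Heyde 1980, Theorem 2.12) and (2.2) give $\mathrm E|\sqrt N\xi_k|^{2+2\delta}\le C$. Hence $\mathrm E\mathcal R_n^{1+\delta}\le C$. Also $|\mathcal Q_n|\le4\mathcal R_n$.

The diagonal terms of $\operatorname{tr}\Gamma^2$ contribute $1+o(1)$ to $\mathrm E\mathcal Q_n$. An off-diagonal term has mean zero unless the two kernel windows overlap. Those terms contribute $o(1)$ by (2.17) if $j$ is elliptic, and they vanish if $j=p$.

Pass to a subsequence on which $s_n\to s>0$ and the four variables converge jointly in law to $(Z',Z,\mathcal Q,\mathcal R)$. Then $\mathrm E\mathcal Q=1$ and $\mathrm E\mathcal R^{1+\delta}\le C$. For small $s$, (2.4) gives
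$$|Z'-Z+s\mathcal Q/2|\le Cs^2\mathcal R^{3/2}\le Cs^{3/2}\mathcal R\qquad\text{on }\{\mathcal R\le1/s\}.$$
The complementary event has probability at most $Cs^{1+\delta}$. By Hölder's inequality, it contributes $o(s)$ to the expectations of $|Z|$, $|Z'|$ and $s|\mathcal Q|$. Thus
$$\mathrm E(Z'-Z)=-s/2+o(s),$$
uniformly as $s\to0$. For small $\tau$ this contradicts $\mathrm EZ'=\mathrm EZ=0$. The last assertion now follows from Theorem 2. □

### 2.5 Confidence intervals

Let $\hat g_{jk}$ be (1.2) evaluated at the estimated Jacobians. Let $\hat w$ be any estimator with $\max_k|\hat w(\mathbf z_k)/w(\mathbf z_k)-1|=o_p(1)$. Define $\hat\Sigma$ by substituting these in (2.1), and put $\hat g_{0k}=0$.

**Corollary 1** *Under the conditions of Theorem 2, suppose also that $LNh^4\to0$. Then*
$$N(\hat\Lambda-\Lambda)^T\hat\Sigma^{-1}(\hat\Lambda-\Lambda)\xrightarrow{d}\chi^2_p.$$
*If $q_a$ is the $1-a/2$ quantile of the standard normal law, the interval*
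$$\hat\lambda_i(L)\pm\frac{q_a}{L\sqrt N}\Big\{\sum_k\hat w(\mathbf z_k)|\hat g_{ik}-\hat g_{i-1,k}|^2\Big\}^{1/2}$$
*covers $\lambda_i(L)$ with probability tending to $1-a$.*

PROOF. The Cauchy–Schwarz inequality gives $\sqrt N|B_j|/d_j=O_p((LNh^4)^{1/2})$. So the bias is negligible.

Put $\Omega_l^2=\sum_k\Omega_{lk}^2$ and $\hat A=\wedge^j\hat\Phi$. Differentiate (2.5) with respect to $\eta_l$ in a unit direction $e$. For each pair of basis vectors in the proof of Lemma 2, the derivative of $\log u_s^T\hat Av_t$ is
$$\operatorname{tr}\{(I+\Gamma)^{-1}\Gamma'\}=g_{jl}^Te+O(\beta_l+\rho\Omega_l).$$
Hence the derivative of $\hat A$ equals $(g_{jl}^Te)\hat A+O((\beta_l+\rho\Omega_l)\|\hat A\|)$. Applying the top singular vectors of $\hat A$ gives $|\hat g_{jl}-g_{jl}|\le C(\beta_l+\rho\Omega_l)$. By Lemma 6 and (2.23),
$$\sum_l|\hat g_{jl}-g_{jl}|^2=O_p(1+\kappa_j^2/N)=o_p(d_j^2).$$
Lemma 7 now gives $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\to I_p$ in probability. Both assertions follow from Theorem 2. □

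## 3 Applications

**Example 1.** Let $x_i$ be a stationary Markov chain of order $p$ on $I$, whose transition density is positive and smooth on $I^{p+1}$. Let $m$ and $\nu$ be its conditional mean and variance. Then (A) and (D) hold, and Doeblin's condition gives (B). An independent trajectory of the same chain satisfies (P). If $m$ satisfies (G), Theorems 2 and 3 therefore describe estimation along typical trajectories of the system.

Condition (P) also holds for an independent trajectory of a stationary autoregression with additive Gaussian noise and bounded continuous $m$, conditioned to remain in $I$.

**Example 2.** Consider the Hénon-type function $m(z,z')=\phi(z)+b_0z'$, where $b_0\ne0$ and $\phi$ is analytic and not affine. For an inner letter $z_k$,
$$\Phi^{-1}\frac{\partial\Phi}{\partial z_k}=\frac{\phi''(z_k)}{b_0}\,\Phi(0,k-1)^{-1}e_2e_1^T\Phi(0,k-1).$$
Take three consecutive inner letters at which $\phi'\phi''\ne0$. The three matrices are nonzero and nilpotent, with distinct kernels. They therefore span the traceless $2\times2$ matrices, and (G) holds.

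A cycle of period two with slopes $s,t$ has trace $st+2b_0$ and determinant $b_0^2$. Its multipliers are nonreal exactly when $-4<st/b_0<0$. So the index 1 is elliptic whenever $\phi'$ changes sign on $I$. In that case $H_n=\sqrt{nh^4}$, and neither exponent has a standard error whose order decreases with $L$.

If instead $b_0>0$ and $\phi'>0$, all the products are nonnegative $2\times2$ matrices. Their eigenvalues are real, so $H_n=nh^4$.

**Example 3.** Theorem 1 also applies to some maps with critical points. Assume (A)–(E) and (P) with $p=1$. Suppose that $m'$ has at least one zero, and that all its zeros are simple and interior to $I$, as for the logistic map.

Then $g_{1k}=1/m'(z_k)$ and $\kappa_1=\sum g_{1k}^2\asymp\Sigma$. Given the other letters, $|g_{1k}|$ has a tail of exact order $1/t$. So $\kappa_1$ has exact order $L^2$ in probability. If $Lh\to0$, the truncation in the proof of Theorem 2, conditioning now on $z_k$, gives (2.7). Hence (2.21) holds when $L\to\infty$ and $L=o(\min\{\sqrt N,1/h\})$.

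## 4 Concluding remarks

The fixed-horizon normal approximation for LLE estimators extends to horizons that grow as a power of the sample size. Under the conditions of Theorem 3, its range is exactly $o(\sqrt N)$ or $o(N)$, according to whether an elliptic index exists. At the threshold, the quadratic term in (2.4) produces a bias comparable to the standard error.

The sharp results require invertible Jacobians, the generic condition (G), and a path that satisfies (P) and is independent of the sample. They do not cover paths on an unbounded state space or paths taken from the fitted data. Sharpness is proved only for undersmoothing bandwidths, and it concerns this estimator with the centring and covariance (2.1). We have not determined the limit law beyond the threshold.
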